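# Ultimately Periodic Sufficient Reasons for Reactive Systems, without Complementation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit sufficient reasons for LTL effects on ultimately periodic traces of finite, input-deterministic reactive systems. Frenkel and Rutman Moshe showed that if a minimal sufficient reason exists, then an ultimately periodic one exists too. Their proof relies on HyperLTL model checking with two quantifier alternations, and thus on repeated complementation of Büchi automata. We give a short direct proof: we cut a given minimal reason at two positions, chosen by Ramsey's theorem, and repeat the part between them forever. No logical encoding, complementation or determinization is needed. The same argument lowers the stated bound for synthesizing minimal sufficient reasons from triple- to double-exponential time in the effect.

## 1 Introduction

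In this work, we study finite representations of explanations for reactive systems. Such a system reads inputs and produces outputs forever, and its behavior is commonly specified in Linear Temporal Logic (LTL, [14]). When a trace satisfies a formula, called the *effect*, we would like to know which of its inputs guarantee this.

Frenkel and Rutman Moshe [11] answer this question with *sufficient reasons*: sets of input events whose values on the trace force the effect, whatever the other inputs are. The informative reasons are the minimal ones. These may be infinite or aperiodic, and they need not exist. The main structural result of [11], its Theorem 1, states that on an ultimately periodic trace, whenever a minimal reason exists, some minimal reason is ultimately periodic. This is why a search among finitely represented reasons is complete.

The proof in [11] adds all candidate reasons to the system as traces, expresses minimality in HyperLTL, and takes a witness from the model-checking algorithm [4,8]. The formula has two quantifier alternations, and the algorithm complements a Büchi automaton for each. One could also express minimality in monadic second-order logic and cite Büchi's theorem [2], which again rests on complementation.

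We observe that only the first, combinatorial step of Büchi's complementation proof is needed, and only once. This step splits a reason as $xyz$ so that a fixed automaton distinguishes neither the prefix $x$ from $xy$, nor the suffix $z$ from $y^\omega$. Deleting an event from any copy of $y$ in $xy^\omega$ then has the same outcome as deleting it from the one copy in $xyz$. Hence $xy^\omega$ inherits minimality.

*Contributions.* We prove Theorem 1 of [11] under its original assumptions, and show that the periodic reason can be obtained by looping a segment of the given one. The proof consists of Definition 2, Observation 1, and Sections 5.1 and 5.2. It uses only the translation of LTL into automata and Ramsey's theorem for pairs, whose short proof we include. As a consequence, we synthesize a minimal reason, or report that none exists, in time double-exponential in the effect; the bound stated in [11, Theorem 3] is 3EXPTIME. For completeness, we also derive in our notation the results of [11] on verifying sufficient reasons and on the unique minimal temporal reason. We claim no new idea for these two.

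## 2 Preliminaries

*Words.* For an infinite word $w$, we write $w[t]$ for its letter at position $t\ge 0$, $w[i,j)$ for $w[i]\cdots w[j-1]$, and $w[i,\infty)$ for its suffix from position $i$. A word is *ultimately periodic* if it equals $uv^\omega$ for finite words $u,v$ with $v$ non-empty. Algorithms receive such a word as the pair $(u,v)$.

*Transition Systems and Traces.* Let $\mathrm{AP}$ be the disjoint union of finite sets $\mathrm{IP}$ of inputs and $\mathrm{OP}$ of outputs, and let $\Sigma=2^{\mathrm{IP}}$. As in [11], a *transition system* is a finite Mealy machine $T=(Q,q_0,\delta,\mathrm{IP},\mathrm{OP})$ with a total function $\delta:Q\times\Sigma\to Q\times 2^{\mathrm{OP}}$, given as a table. Each input word $\sigma\in\Sigma^\omega$ thus determines one trace $T(\sigma)\in(2^{\mathrm{AP}})^\omega$, which lists the inputs and outputs at each step. The set of all these traces is $\mathrm{TR}(T)$.

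*Büchi Automata.* A non-deterministic Büchi automaton (NBA) $\mathcal B=(\Sigma,S,s_0,\eta,F)$ has a finite state set $S$ and transitions $\eta\subseteq S\times\Sigma\times S$. A run is *accepting* if it visits $F$ infinitely often, and $\mathcal L(\mathcal B)$ is the set of words with an accepting run from $s_0$. For a finite word $u$ and an infinite word $w$, we define:

- $\mathrm{post}(u)$, the set of states reachable from $s_0$ by reading $u$;
- $\mathrm{acc}(w)$, the set of states from which there is an accepting run on $w$.

Then
$$uw\in\mathcal L(\mathcal B)\iff \mathrm{post}(u)\cap\mathrm{acc}(w)\neq\emptyset. \tag{1}$$

*LTL.* We write $\bigcirc$, $\Diamond$ and $\Box$ for *next*, *eventually* and *globally*. We need one fact about LTL [19]: for every formula $\varphi$ there is an NBA $\mathcal A_\varphi$ that accepts exactly the words satisfying $\varphi$. Its states are strings of $O(|\varphi|)$ bits, and its transitions and accepting states can be recognized in polynomial time.

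*Ramsey's Theorem* [15]. If the pairs $i<j$ of natural numbers are colored with finitely many colors, then there are $t_0<t_1<\cdots$ such that all pairs $t_k<t_\ell$ have the same color.

To see this, start with $N_0=\mathbb N$. Given an infinite set $N_k$, let $n_k=\min N_k$, and choose an infinite $N_{k+1}\subseteq N_k\setminus\{n_k\}$ such that all pairs $n_k<j$ with $j\in N_{k+1}$ have one color $c_k$. Some color equals $c_k$ for infinitely many $k$, and the corresponding numbers $n_k$ form the sequence.

## 3 Running Example

Consider a one-state system that outputs a grant $g$ exactly when it receives a request $r$. Take the trace $\pi=\{r,g\}^\omega$ and the effect $\Box(g\vee\bigcirc g)$. We describe a set of events by a binary word, with $1$ at the times where the request is kept fixed.

**(Minimal) sufficient reasons:** A word forces the effect iff it does not contain $00$. It is minimal iff, in addition, every $1$ is next to a $0$. Thus every infinite concatenation of the blocks $01$ and $011$ is a minimal sufficient reason, including the aperiodic word
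$$R=01\;011\;\;01\;01\;011\;\;01\;01\;01\;011\cdots$$

**Looping a segment:** The choice of segment matters. Looping the first three letters of $R$ gives $(010)^\omega$, which is not sufficient. Looping the second letter gives $01^\omega$, which is sufficient but not minimal. Looping the second block gives $01(011)^\omega$, which is both. We will show that a good segment always exists.

**No minimal reason:** For the effect $\Box\Diamond g$, the sufficient words are those with infinitely many $1$'s, and none is minimal [11, Example 2]. So the existence of a minimal reason has to be assumed.

## 4 Definitions

We fix a transition system $T$, an LTL effect $\varphi$, and an ultimately periodic trace $\pi\in\mathrm{TR}(T)$ with $\pi\models\varphi$. An *event* is a pair $\langle t,a\rangle\in\mathbb N\times\mathrm{IP}$.

**Definition 1 (Sets of events as words).** We identify a set $R\subseteq\mathbb N\times\mathrm{IP}$ with the word over $\Sigma$ given by $R[t]=\{a\mid\langle t,a\rangle\in R\}$. The set is *ultimately periodic* if this word is. Its *trace representation* [11] is the word $\tau_R$ with $\tau_R[t]=R[t]\cup\{\mathtt r\}$, for a fresh marker $\mathtt r$.

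The *augmented system* $T_{\mathtt{aug}}$ of [11] extends $T$ so that every $\tau_R$ is a trace. We need it only to state the theorem in its original form.

The next automaton reads a set of events and guesses a violating trace that agrees with $\pi$ on that set. Write $\pi=u_\pi v_\pi^\omega$ and $m=|u_\pi v_\pi|$. Let $\mathrm{next}(k)=k+1$ for $k<m-1$, and $\mathrm{next}(m-1)=|u_\pi|$.

**Definition 2 (Counterexample automaton).** Let $\mathcal A_{\neg\varphi}$ have state set $P$ and initial state $p_0$. The NBA $\mathcal B$ over $\Sigma$ has states $S=\{0,\dots,m-1\}\times Q\times P$ and initial state $s_0=(0,q_0,p_0)$. A state is accepting if its third component is. On a letter $A\in\Sigma$, the automaton can move from $(k,q,p)$ to $(\mathrm{next}(k),q',p')$ iff there are $I\subseteq\mathrm{IP}$ and $O\subseteq\mathrm{OP}$ such that
$$I\cap A=\pi[k]\cap A,\qquad \delta(q,I)=(q',O),\qquad p\xrightarrow{\,I\cup O\,}p'\ \text{ in }\mathcal A_{\neg\varphi}.$$

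## 5 Non-Temporal Sufficient Reasons

**Definition 3 (Sufficient reasons [11]).** A set $R\subseteq\mathbb N\times\mathrm{IP}$ is a *sufficient reason* (SR) for $\langle\varphi,T,\pi\rangle$ if every $\tau\in\mathrm{TR}(T)$ with $\tau[t]\cap R[t]=\pi[t]\cap R[t]$ for all $t$ satisfies $\varphi$. It is a *minimal sufficient reason* (MSR) if, moreover, no proper subset of $R$ is an SR.

Every superset of an SR is an SR, and every proper subset of $R$ is contained in $R\setminus\{e\}$ for some $e\in R$. This gives the following standard test, which is valid for infinite sets too.

**Observation 1.** *An SR $R$ is minimal iff there is no $e\in R$ for which $R\setminus\{e\}$ is an SR.*

### 5.1 Automata Encoding of Sufficient Reasons

**Lemma 1.** *The automaton $\mathcal B$ accepts $R$ iff $R$ is not an SR.*

*Proof.* After $t$ steps, the first component $k$ of the state satisfies $\pi[k]=\pi[t]$. Hence $\mathcal B$ has an accepting run on $R$ iff there is an input word $\sigma$, with $\sigma[t]\cap R[t]=\pi[t]\cap R[t]$ for all $t$, such that $\mathcal A_{\neg\varphi}$ accepts $T(\sigma)$. This is the negation of Definition 3. ∎

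### 5.2 Ultimately Periodic Sufficient Reasons

**Theorem 1** ([11, Theorem 1]). *For a transition system $T$, an LTL effect $\varphi$ and an ultimately periodic trace $\pi$ as above, the following are equivalent, both for SRs and for MSRs:*

1. *$\langle\varphi,T,\pi\rangle$ has an (M)SR.*
2. *It has an ultimately periodic (M)SR.*
3. *It has an (M)SR whose trace representation is an ultimately periodic trace of $T_{\mathtt{aug}}$.*

*Moreover, every (M)SR has a prefix $xy$, with $y$ non-empty, such that $xy^\omega$ is an (M)SR.*

We first choose the segment to be looped. The argument for this is Büchi's [2].

**Lemma 2.** *For every NBA, every infinite word $w$ can be written as $w=xyz$, with $x,y$ finite and $y$ non-empty, such that*
$$\mathrm{post}(xy)=\mathrm{post}(x)\qquad\text{and}\qquad\mathrm{acc}(y^\omega)=\mathrm{acc}(z).$$

*Proof.* Summarize a finite path from $s$ to $s'$ by the triple $(s,s',b)$, where $b=1$ if some transition of the path enters $F$, and $b=0$ otherwise. The *profile* of a finite word is the set of summaries of all paths that read it.

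Color each pair $i<j$ by the set $\mathrm{post}(w[0,i))$ together with the profile of $w[i,j)$. There are finitely many colors, so Ramsey's theorem gives $t_0<t_1<\cdots$ with all pairs of one color. Put
$$x=w[0,t_0),\qquad y=w[t_0,t_1),\qquad z=w[t_1,\infty).$$
The pairs $t_0<t_1$ and $t_1<t_2$ have the same color, so $\mathrm{post}(x)=\mathrm{post}(xy)$.

Both $y^\omega$ and $z=w[t_1,t_2)\,w[t_2,t_3)\cdots$ are concatenations of blocks with the profile of $y$. Given an accepting run on one of them, cut it at the block borders, and replace each piece by a path with the same summary on the corresponding block of the other. The result is an accepting run from the same state. ∎

*Proof (of Theorem 1).* Items 2 and 3 are equivalent, since $\tau_R$ is always a trace of $T_{\mathtt{aug}}$ and differs from $R$ only by a constant marker. Item 2 implies item 1. It remains to prove the last sentence of the theorem, which shows that item 1 implies item 2.

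Let $R$ be an SR. Write $R=xyz$ by applying Lemma 2 to $\mathcal B$, and let $R'=xy^\omega$. We write $w\sim w'$ if both words are SRs or neither is. Since $\mathrm{post}(xy)=\mathrm{post}(x)$, induction gives $\mathrm{post}(xy^k)=\mathrm{post}(x)$ for all $k\ge 0$. By Lemma 1 and (1), for every finite word $u$ and infinite word $w$ we therefore have
$$xy^k w\sim xw\qquad\text{and}\qquad uy^\omega\sim uz.$$

*Sufficiency:* $R'=xy\,y^\omega\sim xyz=R$, so $R'$ is an SR.

*Minimality:* Suppose that $R$ is minimal, and delete one event from $R'$.

- If the event lies in $x$, turning it into $x'$, we obtain $x'y\,y^\omega\sim x'yz$.
- If the event lies in a copy of $y$, turning that copy into $y'$, we obtain $xy^k y'y^\omega\sim xy'y^\omega\sim xy'z$ for some $k\geq 0$.

Both $x'yz$ and $xy'z$ are proper subsets of $R=xyz$, so neither is an SR. By Observation 1, $R'$ is an MSR. ∎

*Remark 1.* The proof uses $\varphi$ only through an NBA for its violations. It thus applies unchanged to any effect whose violations are recognized by an NBA.

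### 5.3 Complexities and Algorithms

Nothing in this subsection is needed for Theorem 1.

#### Verification of Sufficient Reasons

**Theorem 2** ([11, Theorem 2]). *Given $T$, an LTL effect $\varphi$, and ultimately periodic $\pi$ and $R$, deciding whether $R$ is an SR is PSPACE-complete.*

*Proof.* *Membership:* By Lemma 1, it suffices to decide whether $\mathcal B$ accepts $R=uv^\omega$. Consider pairs of a state of $\mathcal B$ and a position in $uv$. Such a pair has polynomial size, and steps between pairs can be tested in polynomial time. We guess, step by step, a path to a pair with an accepting state and a cycle through it. By Savitch's theorem [16], non-deterministic space $s\ge\log$ is contained in deterministic space $O(s^2)$, so the problem is in PSPACE.

*Hardness:* As noted in [11], $\emptyset$ is an SR iff all traces of $T$ satisfy $\varphi$. Deciding the latter is PSPACE-hard [17]. (A Kripke structure becomes a Mealy machine by letting the inputs select the successor.) Given $T$ and $\varphi$, take $\pi=T(\emptyset^\omega)$, which has a representation of length at most $|Q|$. Check whether $\pi\models\varphi$ in polynomial time, by evaluating the subformulas bottom-up. If so, output this instance with $R=\emptyset$. Otherwise, output a fixed negative instance. ∎

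#### Synthesis of Minimal Sufficient Reasons

We now search directly for the words $x$ and $y$ of Theorem 1.

**Theorem 3.** *Given $T$, an LTL effect $\varphi$ and an ultimately periodic $\pi$, let $n=|S|=m\cdot|Q|\cdot 2^{O(|\varphi|)}$. We can compute an ultimately periodic MSR, or report that no MSR exists, in time $2^{O(n^2)}$ times a polynomial in the input size. Deciding whether an MSR exists is in EXPSPACE.*

*Proof.* For $X,Y\subseteq S$ and $A\in\Sigma$, let $\mathrm{succ}(X,A)$ be the set of $A$-successors of $X$ in $\mathcal B$, and $\mathrm{pred}(A,Y)$ the set of $A$-predecessors of $Y$. Let $G$ be the graph whose vertices are the pairs $(X,Y)$ of disjoint subsets of $S$, with an $A$-labeled edge from $(X,Y)$ to $(X',Y')$ iff
$$X'=\mathrm{succ}(X,A),\qquad Y=\mathrm{pred}(A,Y'),\qquad \mathrm{succ}(X,A\setminus\{a\})\cap Y'\ne\emptyset\ \text{ for all }a\in A.$$

For $w\in\Sigma^\omega$, let $V_t=\big(\mathrm{post}(w[0,t)),\,\mathrm{acc}(w[t,\infty))\big)$. Consecutive pairs $V_t,V_{t+1}$ always meet the first two conditions for $A=w[t]$. By (1), disjointness says that $\mathcal B$ rejects $w$, and the third condition says that $\mathcal B$ accepts $w\setminus\{\langle t,a\rangle\}$ for all $a\in w[t]$. By Lemma 1 and Observation 1,
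$$w\text{ is an MSR}\iff V_0V_1\cdots\text{ is a path in }G\text{ labeled }w. \tag{2}$$

Call a pair $(x,y)$ of finite words, with $y$ non-empty, a *certificate* if there is a vertex $(X,Y)$ such that:

- $x$ labels a path to $(X,Y)$ from a vertex with first component $\{s_0\}$;
- $y$ labels a path from $(X,Y)$ to itself;
- $Y=\mathrm{acc}(y^\omega)$.

If an MSR exists, take $x,y$ from the proof of Theorem 1. Then $w=xy^\omega$ is an MSR and $V_{|x|}=V_{|xy|}$, so $(x,y)$ is a certificate by (2).

Conversely, a certificate gives an infinite path labeled $w=xy^\omega$, by repeating the cycle. This path is $V_0V_1\cdots$. Indeed, the first components agree by forward induction from time $0$, and the second components agree by backward induction from the times $|x|+k|y|$. By (2), $xy^\omega$ is an MSR.

It remains to find a certificate. View the profile of $y$ as a directed graph on $S$, in which the edges with $b=1$ are marked. Then $\mathrm{acc}(y^\omega)$ is the set of states that can reach a cycle containing a marked edge. Also, the profile of $yA$ can be computed from $A$ and the profile of $y$. We can therefore guess the two paths edge by edge, storing only the current vertex, the vertex where $y$ began, and the profile of the part of $y$ read so far.

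Such a configuration takes $O(n^2)$ bits. Breadth-first search over the configurations finds a certificate, if there is one, within the stated time. By Savitch's theorem, existence can be decided in space polynomial in $n$ and the input size. ∎

## 6 Temporal Sufficient Reasons

Working with input words also gives a brief derivation of the temporal counterpart in [11]. A set $U\subseteq\Sigma^\omega$ is a *temporal sufficient reason* (TSR) if it contains the input word $\pi_{\downarrow\mathrm{IP}}$ of $\pi$, and every trace of $T$ whose input word lies in $U$ satisfies $\varphi$. It is a *minimal* TSR (MTSR) if it is a weakest such condition, that is, if no proper superset is a TSR.

**Theorem 4** ([11, Theorem 5]). *For $T$, $\varphi$ and any $\pi\in\mathrm{TR}(T)$ with $\pi\models\varphi$, the unique MTSR is the $\omega$-regular set $M=\{\sigma\in\Sigma^\omega\mid T(\sigma)\models\varphi\}$.*

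*Proof.* Each input word has exactly one trace, so the TSRs are the sets $U$ with $\pi_{\downarrow\mathrm{IP}}\in U\subseteq M$. Since $\pi\models\varphi$, the set $M$ is one of them, and it contains all the others. It is the language of the NBA $(T\cap\mathcal A_\varphi)_{\downarrow\mathrm{IP}}$, which reads $\sigma$, simulates $T$, and runs $\mathcal A_\varphi$ on $T(\sigma)$. ∎

## 7 Related Work

*Sufficient reasons:* The closest work is [11], from which we take the setting, the equivalence in Theorem 1, and Theorems 2 and 4. Observation 1 underlies the usual deletion-based computation of explanations, see e.g. [12]. Explanations over finite words are studied in [5] for automata and in [9] for temporal logic. There, deleting events one at a time terminates, so questions of existence and periodicity do not arise. Over infinite words, [6] studies temporal implicants, and [1] studies the existence of minimal models of LTL formulas.

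*Temporal causality:* In [7], temporal causes are obtained by complementing the upward closure of the violating traces, and [3] analyzes the size of the resulting automata. Our automaton $\mathcal B$ is the analogous upward-closure construction for sets of events.

*Ramsey-based arguments:* Profiles and their combination with Ramsey's theorem are due to Büchi [2], see also [18]. Lemma 2 is a form of the classical factorization of an infinite word by a linked pair [13]. Searching over profiles instead of building a complement is familiar from universality and containment checking [10]. What we add is that one such factorization, for the automaton $\mathcal B$ alone, handles all the infinitely many single-event deletions at once.

## 8 Conclusions

For LTL effects on ultimately periodic traces of finite Mealy machines, every minimal sufficient reason can be turned into an ultimately periodic one by looping one of its segments. The proof needs one product automaton and one application of Ramsey's theorem, and it leads to synthesis in double-exponential time. We have not proved a matching lower bound, nor compared the algorithm experimentally with the prototype of [11].
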